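# Fair and Optimal Classification from Samples, for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xian, Yin and Zhao showed that the least error rate compatible with demographic parity is the value of a Wasserstein-barycenter problem, and that it is attained by composing the Bayes score with optimal transports. Their construction needs the population distribution. With finite samples, their bounds on error and fairness grow polynomially with the number of classes. We show that both conclusions of their theorem survive sampling. From $n$ unlabeled samples, we learn one optimal transport per group so that, with probability $1-\delta$, the error is at most the barycenter value, with no additive term. The fairness tolerance is exceeded by $O(\sqrt{\ln(m/\delta)/(nw_{\min})})$, where $m$ is the number of groups and $w_{\min}$ is the smallest group weight. The bound does not depend on the number of classes and holds for every score distribution. A matching lower bound shows that the rate is minimax optimal.

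## 1 Introduction

A classifier fitted to historical data can inherit the disparities recorded in that data. *Demographic parity* (DP) addresses this by requiring each class to be predicted at nearly the same rate in every group (Calders et al., 2009). The requirement has two costs. The first is inherent, since even a learner who knows the distribution may have to give up accuracy. The second is statistical, since the rates to be equalized are seen only through samples.

Xian, Yin and Zhao (2023) determined the first cost for attribute-aware classification with $m$ groups and $k$ classes. The least fair error is the value of a barycenter problem, and optimal transports applied to the Bayes score attain it. They also bounded the second cost. To come within $\varepsilon$ of the optimum in error and fairness, their bounds ask for about $k/\varepsilon^2+k^2/\varepsilon$ samples from every group, with continuous or smoothed scores. This is a heavy demand when classes are many and some groups are small.

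This paper determines the second cost up to constants. The barycenter identity is exact, so its value cannot be improved. We strengthen the theorem by removing its need for the population distribution, while keeping the value and the form of the classifier.

**Contributions.**

1. The barycenter value is achieved from finite samples, with **no excess error**, by one optimal transport per group. A fairness slack of $\varepsilon$ needs $O(\ln(m/\delta)/\varepsilon^2)$ unlabeled samples per group, **whatever the number of classes** (Section 3.1).
2. This sample size is optimal jointly in $m$, $\delta$ and $\varepsilon$, even among algorithms allowed an excess error of $\varepsilon$ (Section 3.2).
3. The main tool is a generalization theorem for semi-discrete transport under interval quotas. It shows that complementary slackness passes from the sample to the population, class by class, without uniform convergence (Section 4.1).

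### 1.1 Related Work

**Table 1.** Finite-sample guarantees, up to constants. Here $\bar n=nw_{\min}$.

| Result | Scores | Fairness slack | Excess error |
|---|---|---|---|
| Xian et al. (2023) | at most $J$ values | $\sqrt{J\ln(m/\delta)/\bar n}$ | $\sqrt{J\ln(m/\delta)/\bar n}$ |
| Xian et al. (2023) | continuous | $\sqrt{(k+\ln(mk/\delta))/\bar n}+k/\bar n$ | $\sqrt{k\ln(m/\delta)/\bar n}+k^2/\bar n$ |
| Theorem 3 | arbitrary | $\sqrt{\ln(m/\delta)/\bar n}$ | $0$ |

**Post-Processing.** Denis et al. (2024) treat multi-class DP for two groups. Xian and Zhao (2024) extend post-processing by linear programming to other criteria and to attribute-blind classifiers. Both analyses use uniform convergence over classes whose dimension grows with $k$.

Entropic smoothing is an alternative. Taturyan et al. (2024) and Chzhen et al. (2025) control the Euclidean norm of the constraint violation by stochastic gradient methods. The risk bound of the latter involves the norm of the dual variables and a smoothing bias proportional to $\ln k$. The bound of Zhang et al. (2026) trades a bias $t\ln k$ against a sampling term of order $1/(t\sqrt n)$, where $t$ is the temperature. These methods return softmax-randomized predictors and cover more settings than ours. For attribute-aware DP, we know of no earlier result that makes both guarantees independent of $k$ at the rate $n^{-1/2}$.

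**Transport Maps Learned from Samples.** Our maps price each class by the marginal value of a slot in an assignment problem, a classical idea (Leonard, 1983). Hsu et al. (2016) study how equilibrium prices generalize, using uniform convergence. For exact quotas, Ndiaye (2025) uses marginal-value prices in conformal prediction.

The closest result is due to Xu (2026), who proves that the exact-quota map is an optimal transport onto its own cell masses and that these masses have a Dirichlet law. Our Lemma 11 is a counterpart of that law for interval quotas. What it adds is a link between the mass of a cell and the *sign* of its price. This link is what removes the excess error.

## 2 Preliminaries

**Notation.** Let $\Delta_k$ be the probability simplex. We identify class $i\in[k]$ with the vertex $e_i$, and distributions over classes with points of $\Delta_k$. Put $e_0=0$. The push-forward of $r$ by a possibly randomized map $g$ is $g\sharp r$, and $W_1$ is the Wasserstein distance for the $\ell_1$ metric. For $q=(q_1,\dots,q_m)\in\Delta_k^m$, let $\operatorname{gap}(q)=\max_{a,a'}\|q_a-q_{a'}\|_\infty$.

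**Problem Setup.** The input $X$, group $A\in[m]$ and label $Y\in[k]$ are jointly distributed, with $m,k\ge2$. Let $w_a=\Pr(A=a)>0$, and let $\mu_a$ be the law of $X$ given $A=a$. A randomized classifier $h(x,a)=h_a(x)$ has error and disparity
$$\operatorname{err}(h)=\Pr(h(X,A)\ne Y),\qquad \Delta_{\rm DP}(h)=\operatorname{gap}\big((h_a\sharp\mu_a)_a\big).$$
Let $\operatorname{err}^*_\alpha$ be the least error subject to $\Delta_{\rm DP}\le\alpha$.

A score function $f$ takes values in $\Delta_k$, and $r_a=f_a\sharp\mu_a$. The Bayes score is $f^*(x,a)_i=\Pr(Y=i\mid X=x,A=a)$. A *post-processing* is a family $g=(g_a)$ of randomized maps $\Delta_k\to[k]$. Its output distributions and plug-in error are
$$q_a(g)=g_a\sharp r_a,\qquad \operatorname{err}_f(g)=\sum_a w_a\,\mathbb E_{S\sim r_a}[1-S_{g_a(S)}].$$
Since $1-s_i=\frac12\|s-e_i\|_1$, and randomized maps correspond to couplings,
$$\mathrm{OPT}_f(\alpha):=\min_{\operatorname{gap}(q)\le\alpha}\sum_a\frac{w_a}2W_1(r_a,q_a)=\min_{\operatorname{gap}(q(g))\le\alpha}\operatorname{err}_f(g).\tag{1}$$

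**Theorem 1** (Xian, Yin and Zhao, 2023). *We have $\operatorname{err}^*_\alpha=\mathrm{OPT}_{f^*}(\alpha)$. This error is attained by composing $f^*_a$ with an optimal transport from $f_a^*\sharp\mu_a$ to $q_a$, where $q$ minimizes (1) for $f=f^*$.*

**Price Maps.** We handle atoms by breaking ties lexicographically, which costs no accuracy. Let $\mathbb G$ be $\mathbb R^2$ with coordinatewise addition and the lexicographic order. A *seeded score* is a pair $z=(s,\xi)$, where $\xi$ is drawn independently and uniformly from $[0,1]$. Its cost in class $i$ is
$$c(z,i)=(1-s_i,\ i\xi)\in\mathbb G.$$

**Definition 2** (Price Map). For $\pi\in\mathbb G^k$, the map $T_\pi$ draws a fresh seed $\xi$ and sends $s$ to the almost surely unique minimizer of $c((s,\xi),i)+\pi_i$.

Let $\bar\pi\in\mathbb R^k$ collect the first coordinates of $\pi$. Then $T_\pi(s)$ minimizes $1-s_i+\bar\pi_i$. So for $S\sim r$ and every randomized map $g$,
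$$\mathbb E[1-S_{T_\pi(S)}]+\langle\bar\pi,T_\pi\sharp r\rangle\le\mathbb E[1-S_{g(S)}]+\langle\bar\pi,g\sharp r\rangle.\tag{2}$$
In particular, $T_\pi$ is an optimal transport from $r$ to $T_\pi\sharp r$. If $r$ gives no mass to any hyperplane $\{s_i-s_j=t\}$, then $T_\pi$ is deterministic almost everywhere. It then belongs to the class of maps that Xian et al. use for continuous scores.

## 3 Fair and Optimal Classification from Samples

This section states the upper and lower bounds. Their proofs are in Appendix A.

### 3.1 Attaining the Barycenter Value

We are given a score function $f$ and $n$ i.i.d. copies of $(X,A)$, independent of $f$. The distributions $r_a$ and the weights $w_a$ are unknown.

**Theorem 3** (Optimal Fair Classifier from Samples). *Let $\alpha\in[0,1]$, $\delta\in(0,1)$ and $\Lambda=\ln(200m/\delta)$. Suppose $nw_{\min}\ge12\Lambda$, and put*
$$\varepsilon=360\sqrt{\frac{\Lambda}{nw_{\min}}}.$$
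*Algorithm 1 returns price maps $T=(T_a)$ such that, with probability at least $1-\delta$, the classifier $\hat h(x,a)=T_a(f_a(x))$ satisfies*
$$\Delta_{\rm DP}(\hat h)\le\alpha+\varepsilon\qquad\text{and}\qquad \operatorname{err}_f(T)=\sum_a\frac{w_a}2W_1(r_a,T_a\sharp r_a)\le\mathrm{OPT}_f(\alpha).$$

The theorem includes strict parity, $\alpha=0$, and allows $k$ to be arbitrarily larger than $n$. We have not optimized the constants.

**Corollary 4** (Error Rate). *On the same event,*
$$\operatorname{err}^*_{\alpha+\varepsilon}\le\operatorname{err}(\hat h)\le\operatorname{err}^*_\alpha+\mathbb E\|f(X,A)-f^*(X,A)\|_1.$$
*In particular, $\operatorname{err}(\hat h)\le\operatorname{err}^*_\alpha$ when $f=f^*$.*

Xian et al. prove this same upper bound for a procedure that knows the distribution of $(X,A)$. Sampling therefore adds nothing to it.

### 3.2 The Rate Is Optimal

**Theorem 5** (Lower Bound). *Let $k\ge2$, let $m$ be even, and let $\alpha\in[0,\frac12]$, $\varepsilon\in(0,\frac1{4000}]$ and $\delta\in(0,\frac18]$. There is a family of problems with $w_a=1/m$ and a common Bayes score for which the following holds. Suppose an algorithm receives $f^*$ and $n$ labeled samples. Suppose that on every problem in the family, with probability at least $1-\delta$, it returns $h$ with $\Delta_{\rm DP}(h)\le\alpha+\varepsilon$ and $\operatorname{err}(h)\le\operatorname{err}^*_\alpha+\varepsilon$. Then*
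$$nw_{\min}\ge\frac{\ln(m/\delta)-11}{10^7\,\varepsilon^2}.$$

In this range, once $m/\delta$ exceeds a universal constant, the minimax number of samples per group is $\Theta(\ln(m/\delta)/\varepsilon^2)$ for every $k$.

## 4 The Post-Processing Algorithm

The algorithm first chooses an interval of acceptable counts for each group and class. It then fits a price map to those intervals. We describe the second step first.

### 4.1 Transport Under Interval Quotas

Let $D=(z_1,\dots,z_\ell)$ be seeded scores, and let $B=\prod_i[L_i,U_i]$ be a box with integer endpoints, possibly negative. For an assignment $\sigma\in[k]^\ell$, let $\operatorname{cnt}(\sigma)=\sum_p e_{\sigma_p}$. For $v\in\mathbb Z^k$, define
$$V_{D,B}(v)=\min\Big\{\sum_pc(z_p,\sigma_p):\operatorname{cnt}(\sigma)+v\in B\Big\},$$
with $\min\emptyset=\infty$. The price of class $i$ is the cost of reserving one of its slots:
$$\pi_i(D,B)=V_{D,B}(e_i)-V_{D,B}(0).\tag{3}$$

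**Theorem 6** (Generalization Under Interval Quotas). *Let $r$ be any distribution on $\Delta_k$, and let $N\in\mathbb Z_{\ge0}^k$ have sum $\ell$. Let $d$ be even with $2\le d\le\ell/4$, and let $B=\prod_i[N_i-2d,N_i+2d]$. Draw $\ell$ i.i.d. seeded scores $D$ from $r$, and put $P=T_{\pi(D,B)}\sharp r$. With probability at least $1-120e^{-d^2/(10\ell)}$,*
$$\|P-N/\ell\|_\infty\le3d/\ell\qquad\text{and}\qquad W_1(r,P)\le\min_{q\in\Delta_k:\ \|q-N/\ell\|_\infty\le d/\ell}W_1(r,q).$$

The proof is in Appendix C. To see why we use intervals, consider a noiseless problem with equally likely classes. Exact quotas make the cell masses fluctuate like a Dirichlet vector, at total variation distance of order $\sqrt{k/\ell}$ from uniform, and that distance is the error rate. With intervals, a class receives a nonzero price only when its population mass is near the corresponding end of its interval.

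### 4.2 Choosing the Quotas

Let $n_a$ be the number of samples from group $a$, and let $\hat w_a=n_a/n$. We measure the cost of a post-processing relative to the top-scoring class:
$$\kappa_a(s,i)=\hat w_a\big(\max_js_j-s_i\big),\qquad R(g)=\sum_a\mathbb E_{S\sim r_a}\kappa_a(S,g_a(S)).$$
Let $\rho(\gamma)=\min\{R(g):\operatorname{gap}(q(g))\le\gamma\}$. This function is convex and nonincreasing, and it vanishes for $\gamma\ge1$.

We estimate the slope of $\rho$ from a secant of its empirical version, and then run an online primal–dual method at that scale. This scheme is due to Agrawal and Devanur (2015). We use it with a two-level learner whose regret does not depend on $k$.

**Algorithm 1** (Post-Process with Interval Quotas).

1. Set $\ell=\lfloor\min_an_a/3\rfloor$. Let $d$ be the least even integer with $d\ge\sqrt{10\ell\Lambda}$, and let $\eta=d/\ell$. If $\ell=0$ or $\alpha+34\eta\ge1$, return the maps with all prices zero.
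2. Take three disjoint blocks of $\ell$ scores from each group. Set $\alpha_j=\alpha+(4j+2)\eta$ and $\beta=\alpha_5$.
3. Define $\hat\rho$ as $\rho$, with each $r_a$ replaced by the empirical distribution of its first block. Set $\tau=(\hat\rho(\alpha_1)-\hat\rho(\alpha_4))/(2\eta)$.
4. Create one expert for each ordered pair $(a,a')$ of distinct groups, and one null expert. Start with uniform weights $p_1$ on the experts and arbitrary $u_1^{aa'}\in\Delta_k$. For $t=1,\dots,\ell$:
   - Set $\lambda_{t,a}=\sum_{a'\ne a}\big(p_t(a,a')u_t^{aa'}-p_t(a',a)u_t^{a'a}\big)$.
   - Let $g_{t,a}(s)$ be the least minimizer of $\kappa_a(s,i)/\tau+\lambda_{t,a,i}$. Here $0/0=0$, and $x/0=\infty$ for $x>0$.
   - Let $y_{t,a}$ be the one-hot output of $g_{t,a}$ on the $t$-th score of the second block of group $a$.
   - Give expert $(a,a')$ the gain $\langle u_t^{aa'},y_{t,a}-y_{t,a'}\rangle-\beta$, and give the null expert the gain $0$.
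   - Update $p_t$ by exponential weights with rate $2\sqrt{\ln m/\ell}$. Update each $u_t^{aa'}$ by projected gradient ascent on its gain, with step $1/\sqrt\ell$.
5. Set $N_a=\sum_ty_{t,a}$. Let $T_a$ be the price map given by (3) on the seeded third block of group $a$, with box $\prod_i[N_{a,i}-2d,N_{a,i}+2d]$. Return $(T_a)$.

Step 3 solves two linear programs. Step 5 solves $k+1$ minimum-cost flow problems per group.

**Proposition 7** (Quality of the Quotas). *Condition on the group memberships in the sample, and suppose the algorithm passes Step 1. With probability at least $1-13me^{-\Lambda}$, we have $\operatorname{gap}((N_a/\ell)_a)\le\alpha+28\eta$, and some post-processing $\bar g$ satisfies*
$$R(\bar g)\le\rho(\alpha+2\eta),\qquad\max_a\|q_a(\bar g)-N_a/\ell\|_\infty\le\eta.$$

The proof is in Appendix B.

## 5 Further Related Work

**Inherent Tradeoffs.** Barycenter characterizations of DP were obtained for regression by Le Gouic et al. (2020) and Chzhen et al. (2020). For binary labels, Li et al. (2023) and Hou and Zhang (2024) give distribution-free fairness guarantees from finite samples.

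**Techniques.** Agarwal et al. (2018) used no-regret dynamics for fair classification, producing mixtures of classifiers. Here the mixture $\bar g$ appears only in the analysis, because Theorem 6 replaces it by a single map per group. Lemma 9 is an instance of the discrete convexity of network flow values (Murota, 2003). We include a proof because our costs lie in $\mathbb G$.

## 6 Conclusion

The minimum fair error and the transport form of the optimal classifier can both be obtained from samples. The only loss is a fairness slack, whose optimal order is the same for all numbers of classes. Our results concern attribute-aware classifiers and the per-class ($\ell_\infty$) definition of DP. We make no claim for disparity measured in total variation, and the cost of learning the score is separate, as Corollary 4 shows. Whether a single attribute-blind rule can achieve the same guarantee remains open.

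## A Proofs for Section 3

**Proof of Theorem 3.** The equality in the statement follows from (2).

*Sample sizes.* Let $\vartheta=\sqrt{3\Lambda/(nw_{\min})}\le\frac12$. By the Chernoff bound, $|\hat w_a/w_a-1|\le\vartheta$ for all $a$, except with probability $2me^{-\Lambda}$. Condition on group memberships with this property.

Since $nw_{\min}>42$, we have $nw_{\min}/7\le\ell\le nw_{\min}/2$. Hence
$$\vartheta\le\sqrt{10\Lambda/\ell}\le\eta\le\sqrt{10\Lambda/\ell}+2/\ell\le4\sqrt{\Lambda/\ell},$$
and $34\eta\le\varepsilon$.

If the algorithm stops at Step 1, its maps minimize $\operatorname{err}_f$ without constraint, and $\Delta_{\rm DP}\le1\le\alpha+\varepsilon$. Otherwise $d\le\ell/4$. The third blocks are independent of the $N_a$, so Theorem 6 applies to each group. Its conclusions and those of Proposition 7 then all hold, with total failure probability at most $(2+120+13)me^{-\Lambda}\le\delta$.

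*Fairness.* We have $\Delta_{\rm DP}(\hat h)\le\operatorname{gap}((N_a/\ell)_a)+6\eta\le\alpha+34\eta$.

*Error.* Each $q_a(\bar g)$ is within $\eta=d/\ell$ of $N_a/\ell$. By Theorem 6, the transport cost of $T_a$ is at most that of $\bar g_a$. Thus $R(T)\le R(\bar g)\le\rho(\alpha+2\eta)$.

Let $R^w$ be $R$ with $w_a$ in place of $\hat w_a$. Then $\operatorname{err}_f-R^w$ is a constant, and $(1-\eta)R^w\le R\le(1+\eta)R^w$. Let $g^*$ attain (1). Replacing its output by a top-scoring class with probability $2\eta$ gives gap at most $\alpha+2\eta$ and multiplies $R$ by $1-2\eta$. Therefore
$$(1-\eta)R^w(T)\le\rho(\alpha+2\eta)\le(1-2\eta)(1+\eta)R^w(g^*)\le(1-\eta)R^w(g^*).$$
It follows that $\operatorname{err}_f(T)\le\operatorname{err}_f(g^*)$. ∎

**Proof of Corollary 4.** The lower bound holds because $\Delta_{\rm DP}(\hat h)\le\alpha+\varepsilon$.

Let $\mathcal E=\mathbb E\|f-f^*\|_1$. Every classifier has $\operatorname{err}(h)=\mathbb E[1-f^*(X,A)_{h(X,A)}]$, and replacing $f^*$ by $f$ changes this by at most $\mathcal E/2$. Hence $\operatorname{err}(\hat h)\le\mathrm{OPT}_f(\alpha)+\mathcal E/2$.

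Let $h^*$ attain $\operatorname{err}^*_\alpha$. On group $a$, the pair $(f_a(X),h_a^*(X))$ couples $r_a$ with $h^*_a\sharp\mu_a$. This gives $\mathrm{OPT}_f(\alpha)\le\operatorname{err}^*_\alpha+\mathcal E/2$. ∎

**Proof of Theorem 5.** Let $X=Y\in\{1,2\}$ and $\zeta=300\varepsilon\le\frac18$. Call half of the groups *low* and the rest *high*. Problems are indexed by $\omega\in\{0,1\}^m$. The probability $p_a=\Pr(Y=1\mid A=a)$ is $\frac18+\omega_a\zeta$ for low groups and $\frac78-\omega_a\zeta$ for high groups.

Let $\bar p_L$ and $\bar p_H$ be the averages of $p_a$ over the two halves. Moving the rates of class 1 to $(1-\alpha)/2$ and $(1+\alpha)/2$ shows that $\operatorname{err}^*_\alpha\le\frac12(\bar p_H-\bar p_L-\alpha)$.

*Most groups are tight.* For a classifier $h$, put $u_a=\Pr(h(1,a)\ne1)$ and $v_a=\Pr(h(2,a)=1)$. It predicts class 1 at rate $q_a=p_a(1-u_a)+(1-p_a)v_a$. Let $q_-$ and $q_+$ be the smallest and largest of these rates, and define
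$$x_a=\begin{cases}q_a-q_-+2p_au_a&a\text{ low},\\ q_+-q_a+2(1-p_a)v_a&a\text{ high}.\end{cases}$$
The error on group $a$ is at least $p_au_a+(1-p_a)v_a$. Summing over groups,
$$\operatorname{err}(h)\ge\tfrac12\big(\bar p_H-\bar p_L-(q_+-q_-)\big)+\tfrac1m\textstyle\sum_ax_a.$$
Suppose $h$ meets both requirements on $\omega$. Then
$$0\le\tfrac1m\textstyle\sum_ax_a\le\varepsilon+\tfrac12(q_+-q_--\alpha)\le\tfrac32\varepsilon.$$
So $q_+-q_-\ge\alpha-2\varepsilon$, and all but at most $m/8$ groups are *tight*, meaning $x_a\le12\varepsilon$.

*Flipping a tight group causes failure.* Let $a$ be a tight low group with $\omega_a=1$, and choose a tight high group $a'$. Then $u_a\le48\varepsilon$ and $q_a\le q_{a'}+12\varepsilon\le\frac78+18\varepsilon$. Hence
$$1-u_a-v_a=\frac{1-q_a-u_a}{1-p_a}\ge\frac18-66\varepsilon\ge\frac1{10}.$$
Keep $h$ fixed and change $\omega_a$ to $0$. This lowers $q_a$ by at least $30\varepsilon$ and leaves the other rates unchanged. Group $a$ now has the unique smallest rate. That rate is at least $\alpha-2\varepsilon-24\varepsilon+30\varepsilon>\alpha+\varepsilon$ below $q_{a'}$, so $h$ fails.

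Symmetrically, flipping a tight high group with $\omega_a=1$ causes failure and gives that group the unique largest rate.

*Change of measure.* Draw $\omega$ uniformly. Let $o$ consist of the sample and the algorithm's randomness, with law $\mathbb P_\omega$. Let $G_a$ be the event that the output succeeds, $a$ is tight, and $\omega_a=1$. Then
$$\textstyle\sum_a\Pr(G_a)\ge m/2-\delta m-m/8\ge m/4.$$

Write $\omega^a$ for $\omega$ with bit $a$ flipped, and let $\mathcal L_a=d\mathbb P_{\omega^a}/d\mathbb P_\omega$. On the events $G_a$, the map $(\omega,o,a)\mapsto(\omega^a,o)$ produces failures. It is at most two-to-one, because $a$ must have the unique smallest or largest rate. Hence $2\delta\ge\sum_a\mathbb E[\mathbf 1_{G_a}\mathcal L_a]$.

The $\chi^2$ bound on Bernoulli divergences gives $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^a})\le H:=10n\zeta^2/m$. Also $\mathbb E(\ln\mathcal L_a)_+\le\mathbb E\mathcal L_a=1$, so $\mathbb E(-\ln\mathcal L_a)_+\le H+1$. By Markov's inequality, $\mathcal L_a\ge e^{-8(H+1)}$ except with probability $\frac18$. Therefore $2\delta\ge\frac m8e^{-8(H+1)}$, which gives $80n\zeta^2/m\ge\ln(m/\delta)-11$. ∎

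## B Proofs for Section 4.2

We use four standard facts, each for $\ell$ observations or rounds.

- **(F1)** If each martingale difference lies conditionally in an interval of length $b$, their average exceeds $x$ with probability at most $e^{-2\ell x^2/b^2}$ (Azuma–Hoeffding).
- **(F2)** If martingale differences in a Euclidean space have norm at most $\sqrt2$, their average has norm above $x$ with probability at most $2e^{-\ell x^2/4}$ (Pinelis, 1994, Theorem 3.5).
- **(F3)** An empirical distribution function is uniformly within $x$ of the true one, except with probability $2e^{-2\ell x^2}$ (Massart, 1990).
- **(F4)** With the rates of Step 4, exponential weights on at most $m^2$ experts, with gains in an interval of length 2, has regret at most $2\sqrt{\ell\ln m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Projected gradient ascent, with diameter and gradient norms at most $\sqrt2$, has regret at most $2\sqrt\ell$ (Zinkevich, 2003).

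Recall that $\ell\eta^2\ge10\Lambda$.

**Lemma 8.** *Fix $\gamma\ge0$.*

1. *$\hat\rho(\gamma+4\eta)\le\rho(\gamma)$, except with probability $4me^{-\Lambda}$.*
2. *$\rho(\gamma+4\eta)\le\hat\rho(\gamma)$, except with probability $me^{-\Lambda}$.*

*Proof.* (1) Let $g$ attain $\rho(\gamma)$, and use it to label the first blocks independently. Let $K_a=\kappa_a(S,g_a(S))$ for $S\sim r_a$. By (F2) and (F3), outside an event of the stated probability, every group has the following two properties. Its label frequencies are within $\eta$ of $q_a(g)$, and its empirical tail satisfies $\widehat\Pr(K_a>x)\le\Pr(K_a>x)+\eta$ for all $x$.

In each group, relabel the $d=\eta\ell$ points of largest cost with a top-scoring class. For $x\ge0$, the empirical tail becomes $(\widehat\Pr(K_a>x)-\eta)_+\le\Pr(K_a>x)$. Integrating over $x$ shows that the total empirical cost is at most $\rho(\gamma)$. The frequencies are now within $2\eta$ of $q_a(g)$, so their gap is at most $\gamma+4\eta$.

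(2) Put $\gamma'=\gamma+4\eta$. A constant classifier strictly satisfies the constraints $q_{a,i}-q_{a',i}\le\gamma'$. By Lagrange duality there are multipliers $\phi_{aa'i}\ge0$, independent of the blocks, such that
$$\rho(\gamma')=\sum_a\mathbb E_{S\sim r_a}\min_i\big(\kappa_a(S,i)+\lambda_{a,i}\big)-\gamma'\|\phi\|_1,\qquad\lambda_{a,i}=\sum_{a'\neq a}(\phi_{aa'i}-\phi_{a'ai}).$$
Since $\min_i\kappa_a(s,i)=0$, the $a$-th integrand lies in $[\min_i\lambda_{a,i},\max_i\lambda_{a,i}]$. This interval has length at most $\|\lambda_a\|_1$. By (F1), the empirical mean of the integrand is at least its expectation minus $\eta\|\lambda_a\|_1$, except with probability $e^{-\Lambda}$.

We have $\sum_a\|\lambda_a\|_1\le2\|\phi\|_1$. Weak duality for the empirical problem now gives
$$\hat\rho(\gamma)\ge\rho(\gamma')+(\gamma'-\gamma-2\eta)\|\phi\|_1\ge\rho(\gamma').\qquad∎$$

**Proof of Proposition 7.**

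*The scale.* By Lemma 8, except with probability $10me^{-\Lambda}$,
$$\rho(\alpha_2)\le\hat\rho(\alpha_1)\le\rho(\alpha_0),\qquad\rho(\alpha_5)\le\hat\rho(\alpha_4)\le\rho(\alpha_3).$$
In particular, $2\eta\tau\ge\rho(\alpha_2)-\rho(\alpha_3)$, where $\alpha_3-\alpha_2=4\eta$. These inequalities and the convexity of $\rho$ give
$$\rho(\beta)+2\eta\tau\le\rho(\alpha_0),\qquad\rho(\beta+x)\ge\rho(\beta)-\tau x/2\quad\text{for }x\ge0.\tag{4}$$
If $\tau=0$, taking $x=1$ shows that $\rho(\beta)=0$. Condition on first blocks satisfying (4).

*The online pass.* Define the affine function
$$G_t(q)=\sum_{a\ne a'}p_t(a,a')\big(\langle u_t^{aa'},q_a-q_{a'}\rangle-\beta\big).$$
Its linear part is $\sum_a\langle\lambda_{t,a},q_a\rangle$, so $g_t$ minimizes $R(g)/\tau+G_t(q(g))$. Also $G_t(q)\le0$ whenever $\operatorname{gap}(q)\le\beta$. Comparing $g_t$ with a minimizer for $\rho(\beta)$ gives
$$R(g_t)/\tau+G_t(q(g_t))\le\rho(\beta)/\tau.\tag{5}$$
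When $\tau=0$, we have $R(g_t)=0$, and both quotients are $0$.

Let $v=(\operatorname{gap}((N_a/\ell)_a)-\beta)_+$. This is the best average gain available from a fixed expert and a fixed $u\in\Delta_k$. Since $\beta<1$, all gains lie in $[-1-\beta,1-\beta]$. By (F4),
$$\frac1\ell\sum_tG_t(y_t)\ge v-\frac{2+2\sqrt{\ln m}}{\sqrt\ell}\ge v-\eta.$$

Let $\bar g$ be the uniform mixture of $g_1,\dots,g_\ell$. Given the past, $y_{t,a}$ has mean $q_a(g_t)$. By (F1) and (F2), except with probability $3me^{-\Lambda}$,
$$\frac1\ell\sum_tG_t(q(g_t))\ge v-2\eta,\qquad\max_a\|q_a(\bar g)-N_a/\ell\|_2\le\eta.$$
Averaging (5) over $t$ gives
$$R(\bar g)/\tau+v\le\rho(\beta)/\tau+2\eta.\tag{6}$$

*Conclusion.* If $\tau=0$, then $R(\bar g)=0$ and $v\le2\eta$, and we are done.

If $\tau>0$, then (6) and (4) give $R(\bar g)\le\rho(\alpha_0)=\rho(\alpha+2\eta)$. Moreover, $\operatorname{gap}(q(\bar g))\le\beta+v+2\eta$, so (4) gives $R(\bar g)\ge\rho(\beta)-\tau(v+2\eta)/2$. Substituting into (6) yields $v\le6\eta$. Finally, $\beta+6\eta=\alpha+28\eta$. ∎

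## C Optimal Transport Under Interval Quotas

This appendix proves Theorem 6. Here $n$ denotes a generic sample size. Call $(n,B)$ *admissible* if $V_{D,B}(e_j)$ is finite for all $j\in\{0,\dots,k\}$ when $D$ has size $n$. This does not depend on the entries of $D$. If $(n,B)$ is admissible, then so is $(n+1,B+e_i)$ for each $i\in[k]$, since the extra point can be assigned to class $i$.

### C.1 Structure of the Prices

**Lemma 9** (Exchange). *Let $V=V_{D,B}$. For all $i,j,j'\in\{0,\dots,k\}$,*
$$V(e_j+e_{j'}-e_i)+V(e_i)\ge V(e_j)+V(e_{j'}).$$

*Proof.* We may assume that $i\notin\{j,j'\}$ and that the left side is finite. Let $\sigma$ and $\sigma'$ attain its two terms. Then $b=\operatorname{cnt}(\sigma)+e_j+e_{j'}-e_i$ and $b'=\operatorname{cnt}(\sigma')+e_i$ both lie in $B$.

Form a directed multigraph on $\{0,\dots,k\}$. Each point $p$ with $\sigma_p\ne\sigma'_p$ contributes an arc $\sigma_p\to\sigma'_p$. Each class $x$ contributes $(b'_x-b_x)_+$ arcs $x\to0$ and $(b_x-b'_x)_+$ arcs $0\to x$. At every node $x$, the in-degree minus the out-degree is $\mathbf 1[x=j]+\mathbf 1[x=j']-2\cdot\mathbf 1[x=i]$. By flow decomposition, there is a simple path from $i$ to $j'$.

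For each point arc on this path, swap $\sigma_p$ and $\sigma'_p$. For each arc on the path between a class $x$ and $0$, move each of $b_x$ and $b'_x$ one unit toward the other's original value. Both vectors remain in $B$, and the sum of the two assignment costs is unchanged.

An arc $x\to x'$ adds $e_{x'}-e_x$ to $\operatorname{cnt}(\sigma)-b$ and subtracts it from $\operatorname{cnt}(\sigma')-b'$. After the whole path, these differences equal $-e_j$ and $-e_{j'}$. The new assignments are therefore feasible for $V(e_j)$ and $V(e_{j'})$. ∎

**Lemma 10** (Invariance). *Let $(n,B)$ be admissible, and suppose $i\in[k]$ minimizes $c(z,i)+\pi_i(D,B)$. Then $\pi((D,z),B+e_i)=\pi(D,B)$.*

*Proof.* Let $V=V_{D,B}$ and $j\in\{0,\dots,k\}$. Splitting on the class given to $z$,
$$V_{(D,z),B+e_i}(e_j)=\min_{j'\in[k]}\big[c(z,j')+V(e_j+e_{j'}-e_i)\big].$$
The term $j'=i$ equals $c(z,i)+V(e_j)$. By Lemma 9 and the choice of $i$, every term is at least
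$$c(z,j')+V(e_{j'})-V(e_i)+V(e_j)\ge c(z,i)+V(e_j).$$
So all $k+1$ values increase by $c(z,i)$, and their differences are unchanged. ∎

Fix $r$. Let $\nu_{n,B}$ be the law of $\pi(D,B)$ for $n$ i.i.d. seeded scores, and let $P_i(\pi)=(T_\pi\sharp r)_i$.

**Lemma 11** (Size-Biasing). *Let $(n,B)$ be admissible and $i\in[k]$. For every measurable $F\subseteq\mathbb G^k$,*
$$\frac{L_i}{n+1}\,\nu_{n+1,B+e_i}(F)\le\int_FP_i\,d\nu_{n,B}\le\frac{U_i}{n+1}\,\nu_{n+1,B+e_i}(F).$$
*The left inequality is an equality if $F\subseteq\{\pi_i<0\}$. The right inequality is an equality if $F\subseteq\{\pi_i>0\}$.*

*Proof.* Let $D^+=(D,Z)$ consist of $n+1$ i.i.d. seeded scores. Let $\sigma$ attain $V_{D^+,B}(0)$, and put $M=\operatorname{cnt}(\sigma)\in B$. The seeds give distinct assignments distinct costs almost surely, so $\sigma$ is unique.

Since $V_{D^+,B}(0)=\min_j[c(Z,j)+V_{D,B}(e_j)]$, the class $\sigma_{n+1}$ is the one that the prices $\pi(D,B)$ select for $Z$. Put $\pi^+=\pi(D^+,B+e_i)$. By Lemma 10,
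$$\int_FP_i\,d\nu_{n,B}=\Pr(\sigma_{n+1}=i,\ \pi^+\in F)=\mathbb E\Big[\frac{M_i}{n+1}\mathbf 1[\pi^+\in F]\Big].$$
The last step uses exchangeability, because permuting $D^+$ permutes $\sigma$ and leaves $\pi^+$ unchanged. Both inequalities now follow from $L_i\le M_i\le U_i$.

For the equality cases, let $V^+=V_{D^+,B+e_i}$, so that $\sigma$ attains $V^+(e_i)$.

- If $M_i>L_i$, then $\sigma$ is feasible for $V^+(0)$. Hence $\pi^+_i\ge0$.
- If $M_i<U_i$, then $\sigma$ is feasible for $V^+(2e_i)$, so $V^+(2e_i)\le V^+(e_i)$. Lemma 9 gives $V^+(2e_i)+V^+(0)\ge2V^+(e_i)$. Hence $\pi_i^+\le0$.

So $\pi_i^+<0$ forces $M_i=L_i$, and $\pi_i^+>0$ forces $M_i=U_i$. ∎

### C.2 Proof of Theorem 6

Put $\theta=d^2/(10\ell)$. We may assume $\theta\ge1$, since the claim is otherwise vacuous. Write $L_i=N_i-2d$, $U_i=N_i+2d$ and $\pi=\pi(D,B)$.

The pair $(\ell+s,B+se_i)$ is admissible whenever $|s|\le d/2$. For $s\ge0$, use the counts $N+se_i$. For $s<0$, remove any $|s|$ units from $N$.

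Call class $i$ *good* if
$$|\ell P_i-N_i|\le3d,\qquad\pi_i<0\Rightarrow\ell P_i\le N_i-d,\qquad\pi_i>0\Rightarrow\ell P_i\ge N_i+d.$$
Suppose all classes are good. The first conclusion is then immediate. For the second, let $\|q-N/\ell\|_\infty\le d/\ell$. Then $\bar\pi_i(q_i-P_i)\le0$ for every $i$, so (2) gives
$$\tfrac12W_1(r,P)-\tfrac12W_1(r,q)\le\langle\bar\pi,q-P\rangle\le0.$$
It remains to bound the probability that some class is not good.

**One Class.** If $L_i\le0$, every assignment feasible for $V(e_i)$ is feasible for $V(0)$. Therefore
$$N_i\le2d\ \Rightarrow\ \pi_i\ge0.\tag{7}$$
Write $\nu_s=\nu_{\ell+s,B+se_i}$. Class $i$ can fail in four ways, which we treat in pairs.

First, let $F=\{\ell P_i>b+d\}$ with $b=U_i$, or let $F=\{\pi_i<0,\ \ell P_i>b+d\}$ with $b=L_i$. By (7), we may assume $b\ge1$. For $0\le s<d/2$, Lemma 11 gives
$$\frac{b+d}\ell\,\nu_s(F)\le\frac{b+s}{\ell+s+1}\,\nu_{s+1}(F).$$
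Iterating,
$$\nu_0(F)\le\Big(\frac{b+d/2}{b+d}\Big)^{d/2}\le e^{-d^2/(4(b+d))}.$$

Second, let $F=\{\ell P_i<b-d\}$ with $b=L_i$, or let $F=\{\pi_i>0,\ \ell P_i<b-d\}$ with $b=U_i$. This set is empty unless $b>d$. For $1\le s\le d/2$, Lemma 11 gives
$$\frac{b-s}{\ell-s+1}\,\nu_{-s+1}(F)\le\frac{b-d}\ell\,\nu_{-s}(F).$$
Iterating,
$$\nu_0(F)\le\Big(\frac{b-d}{b-d/2}\Big)^{d/2}\le e^{-d^2/(4b)}.$$

In all four cases $b\le N_i+2d$, so
$$\Pr(i\text{ is not good})\le4\exp\Big(-\frac{d^2}{4(N_i+3d)}\Big).\tag{8}$$

**Classes with $N_i>2d$.** For these classes, the bound (8) is at most $4e^{-\theta\ell/N_i}\le4(N_i/\ell)e^{-\theta}$. The last step uses $\theta(x-1)\ge\ln x$ for $x\ge1$. Their total failure probability is at most $4e^{-\theta}$.

**Classes with $N_i\le2d$.** There may be arbitrarily many such classes, so (8) alone does not suffice. Let $y=\ell/d\ge4$ and $K=\lfloor y/2\rfloor$. Let $E_i$ be the set of seeded scores for which at most $K$ classes cost strictly less than $i$, and let $\gamma_i$ be its probability. The $k$ costs of a seeded score are almost surely distinct, so
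$$\textstyle\sum_i\gamma_i\le K+1\le3y/4.$$

Let $\sigma$ attain $V_{D,B}(0)$, and call class $j$ *full* if $\operatorname{cnt}(\sigma)_j=U_j$. Since $U_j\ge2d$, at most $K$ classes are full. If $j$ is not full, then $\sigma$ is feasible for $V(e_j)$, so $\pi_j\le0$. For a class $i$ with $N_i\le2d$, this has two consequences.

- We have $P_i\le\gamma_i$. Indeed, suppose the prices select $i$ for $z$. By (7), each class $j$ that costs less than $i$ at $z$ has $\pi_j>\pi_i\ge0$, and so is full. Hence $z\in E_i$.
- If $\pi_i>0$, then at least $2d$ sample points lie in $E_i$. Indeed, $i$ is then full. A point outside $E_i$ assigned to $i$ could be moved to a cheaper class that is not full. Since $L_i\le0$, this move is feasible, which contradicts the optimality of $\sigma$.

Put $\gamma_0=2/(e^2y)$. If $\gamma_i\le\gamma_0$, then $\ell P_i\le2d$, so by (7) class $i$ is good unless $\pi_i>0$. That event has probability at most
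$$\binom\ell{2d}\gamma_i^{2d}\le\Big(\frac{\gamma_i}{e\gamma_0}\Big)^{2d}\le e^{-2d}\,\frac{\gamma_i}{\gamma_0}.$$
If $\gamma_i>\gamma_0$, then (8) bounds the failure probability by $4e^{-d/20}$. In both cases it is at most $4e^{-d/20}\gamma_i/\gamma_0$.

Finally, $d/20=\theta y/2\ge\theta+y/4$. The total failure probability of these classes is therefore at most
$$4e^{-d/20}\cdot\frac{3e^2y^2}8\le12\,y^2e^{-y/4}e^{-\theta}\le108\,e^{-\theta},$$
using $y^2e^{-y/4}\le64/e^2<9$.

Adding the two contributions, all classes are good except with probability $112e^{-\theta}\le120e^{-\theta}$. ∎
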